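# The Margin and the Generalization Error of Trained Wide Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a deep neural network can be bounded by the covering number of the data at the scale of the network's input margin. This leaves open which margin training produces, and whether trained networks attain the covering-number rate. We answer both questions for wide ReLU networks of any depth, trained by gradient descent on the logistic loss in the kernel regime. Suppose that the data have intrinsic dimension $k$ and the classes are at distance $\delta$. The expected test error with $m$ samples is then $O(\delta^{-k}/m)$, which is minimax optimal. The input margin is at least of order $\delta^{(k+1)/2}$ for $k>1$ and $\delta/\sqrt{\log(1/\delta)}$ for $k=1$. For every integer $k$ these orders are attained, already in ambient dimension $2k+1$. The constants depend on neither $m$ nor the ambient dimension. Trained networks therefore generalize at the optimal rate even when their margin is polynomially far from optimal. We also show that weight decay solutions have a strictly worse margin exponent. The main tool is a dimension-free Lipschitz estimate for the neural tangent kernel, whose feature map is not Lipschitz.

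## I. Introduction

Deep neural networks (DNNs) classify well even when they have far more parameters than training samples. One proposed explanation is geometric: the data have low intrinsic dimension, and the decision boundary stays away from them. Building on algorithmic robustness [2], Sokolić, Giryes, Sapiro and Rodrigues [1] show that a classifier with input margin $\gamma$ on $k$-dimensional data has a generalization error (GE) of order at most
$$\sqrt{\gamma^{-k}/m}.\tag{1}$$
They bound $\gamma$ through the network's Jacobian near the training samples, and argue that this explains why large networks generalize. In that argument, control of the Jacobian is an assumption.

Networks with nearly optimal margin exist, even with a certificate given by their spectral norms [3]. Whether training finds them is a separate matter, since gradient descent maximizes a margin in parameter space [4], [5]. The works in [6], [7] show that this can give non-robust networks on nearly orthogonal data. The authors in [8] find adversarial directions orthogonal to a data subspace, inherited from the initialization. These effects rely on a large ambient dimension. Robustness on random high-dimensional data is studied in [9], [10]. On the positive side, the work in [11] proves that gradient descent classifies two curves, and the works in [12], [13] show that random networks separate disjoint classes.

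For wide networks, training is described by the neural tangent kernel (NTK) [14]. The general guarantees known to us use the kernel norm $\|f\|$ of the maximum margin solution. The test error is of order at most $\|f\|^2/m$ [15], [16]. The feature map is only $1/2$-Hölder [17], so the norm certifies an input margin of order $\|f\|^{-2}$. On $k$-dimensional data with class gap $\delta$, these guarantees become $\delta^{-k-1}/m$ and $\delta^{k+1}$. We show that neither is tight and determine the correct orders.

### A. Contributions

- We bound the margin of every training sample by a potential of the opposite class: the sum of the inverse distances to the cells that cover it (Theorem 3).
- We bound the expected test error by the covering number of the data divided by $m$, with no assumption on the trained network. The same bound holds under perturbations of the size of the guaranteed margin (Theorem 4).
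- We show that both results are sharp on $k$-dimensional data, including the logarithm at $k=1$ (Theorem 5 and Remark 1).
- We show that weight decay solutions can have much smaller margins at every depth. For one hidden layer we find the exact exponent (Theorem 6).

For integer $k\ge2$ the worst-case orders are as follows.

| | From the kernel norm | This work (sharp) | Best possible for any method |
|---|---|---|---|
| Test error | $\delta^{-k-1}/m$ | $\delta^{-k}/m$ | $\delta^{-k}/m$ |
| Input margin | $\delta^{k+1}$ | $\delta^{(k+1)/2}$ | $\delta$ |

Several ideas come from earlier work. Testing an equation against an inverse distance weight is the method of Mayboroda and Maz'ya [18] for polyharmonic functions in arbitrary domains. It is relevant here because $\|x\|$ is, up to a constant, a fundamental solution of $\Delta^{(N+1)/2}$ for odd $N$. Their constants depend on $N$. We replace their differential identities by an algebraic identity that holds in every dimension.

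Our leave-one-out argument follows the span bound of [15]. The singularity analysis of the NTK follows [19], and the comparison of the distance kernel with Gaussians follows [20]. Our examples plant a small predictive feature, in the spirit of [21]. Theorem 6 uses the comparison of kernel and variation norms from [22] and a standard argument from discrepancy theory [23].

### B. Paper organization

Section II describes the data and the trained classifier. Section III develops the Lipschitz estimate. Section IV gives the margin and GE bounds and shows that they are sharp. Section V treats weight decay and the scope of the results, and Section VI concludes. The longer proofs are in the Appendix.

### C. Notation

The unit sphere of $\mathbb R^N$ is $\mathbb S$, and $\mathcal N(\mathcal X;\rho)$ is the covering number by Euclidean balls of radius $\rho$. For kernels, $A\succeq A'$ means that $A-A'$ is positive semidefinite (PSD). Products of kernels are pointwise. By the Schur product theorem, inequalities between PSD kernels can be multiplied. For coefficients $\nu_j$ attached to points $x_j$ we write
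$$\|\nu\|_A^2=\sum_{i,j}\nu_i\nu_jA(x_i,x_j).$$
The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They depend only on the depth $L$ and, where these appear, on $k$ and $C_M$.

## II. Problem Statement

### A. The Classification Problem and Its GE

The input space is $\mathcal X=\mathcal X_+\cup\mathcal X_-\subset\mathbb S$. The two classes are non-empty and compact, and their distance is at least $\delta\in(0,1/2]$. We call $\delta$ the *gap*. Points of $\mathcal X_\pm$ have label $\pm1$. The training samples $(x_i,y_i)$, $i\le m$, are drawn independently from an arbitrary distribution $P$ on $\mathcal X$. A function $f$ on $\mathbb S$ is extended to $\mathbb R^N$ by $f(x)=f(x/\|x\|)$ and $f(0)=0$.

**Definition 1 (Margin).** The margin of $f$ at $(x,y)$ is
$$\gamma_f(x)=\sup\{t\ge0:\ yf(x')>0\text{ whenever }\|x'-x\|\le t\},$$
with $\sup\emptyset=0$. The error at radius $r$ is $\mathrm{GE}_r(f)=P(\gamma_f(x)\le r)$.

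Our classifiers make no training errors, so $\mathrm{GE}_0$ is the GE of [1]. If $yf>0$ at all points of $\mathbb S$ within distance $t\le1$ of $x$, then $\gamma_f(x)\ge t/2$.

### B. The Data Model

**Definition 2.** The set $\mathcal X$ is *$k$-regular* if, for all $0<\rho\le R$, its intersection with any ball of radius $R$ can be covered by $(C_MR/\rho)^k$ balls of radius $\rho$.

This is the local form of the covering assumption in [1]. It holds for every subset of a compact $k$-dimensional manifold. Our main theorems need only a suitable partition.

**Definition 3.** A *partition at scale $s\le1$* divides $\mathcal X$ into $K$ non-empty cells of diameter at most $s$, each within one class, such that every cell $\mathcal K$ satisfies
$$\sum_{\mathcal K'\text{ of the other class}}e^{-\operatorname{dist}(\mathcal K,\mathcal K')^2/s^2}\le\frac1{100}.\tag{2}$$
The *potential* at $x\in\mathcal X$ is
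$$\Pi(x)=\frac1s\sum_{\mathcal K\text{ of the class opposite to }x}\frac1{\operatorname{dist}(x,\mathcal K)}.$$

### C. Deep Neural Network Classifier

The network has $L\ge2$ layers, hidden width $M$ and a scalar output. It normalizes the input and appends a bias coordinate:
$$\tilde x=\tfrac1{\sqrt2}(x/\|x\|,1),\qquad h^1=W_1\tilde x,\qquad h^{l+1}=\sqrt{2/M}\,W_{l+1}[h^l]_+ .$$
The initial weights are independent standard Gaussians, and the output is $h^L$ minus its value at initialization. All layers are trained by gradient descent on the average logistic loss, with a fixed step size $\eta\le1/L$. Let $f_{M,T}$ be the output after $T$ steps.

For $x,x'\in\mathbb S$ put $\tau=\langle x,x'\rangle$, and define
$$\kappa_0(\cos\phi)=1-\phi/\pi,\qquad \kappa_1(\cos\phi)=(\sin\phi+(\pi-\phi)\cos\phi)/\pi .$$
The NTK is $\Theta=\Theta_L$, where
$$\Sigma_0=\Theta_1=\tfrac{1+\tau}2,\qquad \Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_{l+1}=\Sigma_l+\kappa_0(\Sigma_{l-1})\,\Theta_l .$$
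For functions, $\|\cdot\|$ denotes the norm of the reproducing kernel Hilbert space of $\Theta$.

The *trained classifier* $f$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $i$. It exists because $\Theta$ is strictly positive definite, as all its coefficients in Lemma 1 below are positive. Among feasible functions it is characterized by
$$f=\sum_j\alpha_j\Theta(\cdot,x_j),\qquad y_j\alpha_j\ge0,\qquad \alpha_j\ne0\ \Rightarrow\ f(x_j)=y_j .\tag{3}$$
In particular, $\|f\|^2=\sum_j|\alpha_j|$. The name is justified by the following consequence of known results.

**Theorem 1.** For every training set, $\sup_{\mathbb S}|f_{M,T}/\log T-f|\to0$ in probability, as first $M\to\infty$ and then $T\to\infty$.

*Proof:* See Appendix A. ∎

We state our results for $f$. Each rests on strict inequalities for $f$ on compact sets. By Theorem 1, they therefore also hold for $f_{M,T}$ in this limit.

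## III. The Geometrical Properties of Trained Networks

The NTK equals a negative multiple of the Euclidean distance plus a smoother term.

**Lemma 1.** There is $a>0$, depending only on $L$, such that
$$\Theta=\sum_{n\ge0}c_n\tau^n=-a\|x-x'\|+\sum_{n\ge0}\psi_n\tau^n,\qquad c_n\asymp(n+1)^{-3/2},\quad|\psi_n|\le C(n+1)^{-5/2}.$$
Moreover, $\Theta=\theta(\|x-x'\|)$, where $\theta$ is smooth on $[0,2]$ and $-C\le\theta'\le-c$. The coefficients of $\Sigma_1$ in powers of $\tau$ are $\asymp(n+1)^{-5/2}$.

*Proof:* See Appendix B. ∎

By the Cauchy–Schwarz inequality, every $g$ in the kernel space satisfies
$$|g(x)-g(x')|\le C\|g\|\,\|x-x'\|^{1/2}.\tag{4}$$
The exponent cannot be improved, so the norm alone gives no control of the Jacobian.

To go further, fix $x_0\in\mathbb S$ and write $\rho=\|x-x_0\|$ and $\rho'=\|x'-x_0\|$. Define
$$B(x,x')=\rho+\rho'-\|x-x'\|,\qquad G(x,x')=(\rho+\rho')\,B(x,x').$$
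The kernel $B$ is PSD, being twice the covariance of Lévy's Brownian motion started at $x_0$. Multiplication by $\rho+\rho'$ does not preserve positivity in general, but here it does.

**Lemma 2.** The kernel $G$ is PSD, satisfies $G(x,x)=4\rho^2$, and
$$G=\tfrac12B^2+\rho\rho'+\langle x-x_0,x'-x_0\rangle.\tag{5}$$

*Proof:* Square the equation $\|x-x'\|=\rho+\rho'-B$ and substitute $\|x-x'\|^2=\rho^2+\rho'^2-2\langle x-x_0,x'-x_0\rangle$. This gives (5), whose three terms are PSD. ∎

The feature map of $G$ is thus Lipschitz at $x_0$. The next theorem transfers this property to NTK expansions.

**Theorem 2.** Let $f=\sum_j\alpha_j\Theta(\cdot,x_j)$ be any finite expansion, and let $z\in\mathbb S$ with $r=\|z-x_0\|>0$. Put $\beta_j=\alpha_j/(\|x_j-x_0\|+r)$. Then
$$|f(z)-f(x_0)|\le Cr\,(\|\beta\|_G+\|f\|),\tag{6}$$
$$a\|\beta\|_G^2\le2\sum_j\beta_j\big(f(x_j)-f(x_0)\big)+C\|f\|\,\|\beta\|_G .\tag{7}$$

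*Proof:* See Appendix C. ∎

When $f$ is the trained classifier, the values $f(x_j)$ in (7) are known from (3). We also need to know that coefficients whose signs agree with the labels cannot cancel.

**Lemma 3.** Fix a partition at scale $s$ and a point $x_0\in\mathcal X$. Suppose that $y_j\nu_j\ge0$ for all $j$, and write $\nu(\mathcal K)=\sum_{x_j\in\mathcal K}|\nu_j|$. Then
$$\|\nu\|_\Theta^2\ge cs\sum_{\mathcal K}\nu(\mathcal K)^2,\tag{8}$$
$$\|\nu\|_G^2\ge cs\sum_{\mathcal K\text{ opposite to }x_0}\operatorname{dist}(x_0,\mathcal K)\,\nu(\mathcal K)^2 .\tag{9}$$

*Proof:* See Appendix D. ∎

## IV. Margin and Generalization Error of the Trained Classifier

**Theorem 3 (Margin).** Fix a partition at scale $s$. For every training set in $\mathcal X$, every training sample $x_i$ and every $z\in\mathbb S$,
$$|f(z)-f(x_i)|\le C\sqrt{\Pi(x_i)}\;|f(x_i)|\,\|z-x_i\|.$$
Consequently, $\gamma_f(x_i)\ge c\,\Pi(x_i)^{-1/2}$.

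*Proof:* See Appendix E. ∎

The theorem bounds the slope of the classifier away from a training sample, relative to the score of that sample. This is the ratio that governs the margin in [1].

**Theorem 4 (GE).** Fix a partition at scale $s$ with $K$ cells. For every distribution $P$ on $\mathcal X$ and every $0\le r\le c\min\{s,(\sup\Pi)^{-1/2}\}$,
$$\mathbb E\,\mathrm{GE}_r(f)\le CK/m .$$

*Proof:* See Appendix F. ∎

**Corollary 1.** Suppose that $K=\mathcal N(\mathcal X;s/2)$ satisfies $s\le\delta/\sqrt{\log(100K)}$, and let $r=cs/\sqrt K$. Then all training margins are at least $r$, and $\mathbb E\,\mathrm{GE}_r(f)\le CK/m$.

*Proof:* Make a minimal cover disjoint. Each cell lies in one class because $s<\delta$. Condition (2) holds, and $\Pi\le K/s^2$. ∎

For regular data the potential is much smaller than this. Define
$$\gamma_k(\delta)=\begin{cases}\delta,&0<k<1,\\ \delta/\sqrt{\log(1/\delta)},&k=1,\\ \delta^{(k+1)/2},&k>1.\end{cases}$$

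**Corollary 2.** Let $\mathcal X$ be $k$-regular with gap $\delta$, and let $r=c\gamma_k(\delta)$. Then all training margins are at least $r$, and
$$\mathbb E\,\mathrm{GE}_r(f)\le C\delta^{-k}/m .$$

*Proof:* Take the Voronoi cells of a maximal $s/2$-separated subset of $\mathcal X$, where $s<\delta$. For $R\ge s$, at most $C(R/s)^k$ cells lie within distance $R$ of a given cell. The sum in (2) is therefore at most
$$C\sum_{n\ge0}(2^n\delta/s)^k\,e^{-4^n\delta^2/s^2},$$
which is below $1/100$ when $s$ is a small constant multiple of $\delta$. For this choice,
$$K\le C\delta^{-k},\qquad \Pi\le C\delta^{-2}\sum_{n\ge0:\ 2^n\delta\le2}2^{n(k-1)}\le C\gamma_k(\delta)^{-2}.$$
Now apply Theorems 3 and 4. ∎

The nearest neighbour rule has margin at least $\delta/2$ at every training sample. Gradient descent comes within a logarithm of this on curves. From dimension two onwards it can fall polynomially short.

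**Theorem 5 (Sharpness).** Let $k\ge1$ be an integer and $N=2k+1$. For every sufficiently small $\delta$ there is a $k$-regular set $\mathcal X$ with gap $\delta$ and $|\mathcal X|\asymp\delta^{-k}$, where $C_M$ depends only on $k$, such that the classifier trained on all of $\mathcal X$ satisfies
$$\gamma_f(x)\le C\gamma_k(\delta)\quad\text{for every }x\in\mathcal X,\qquad\qquad\|f\|^2\ge c\,\delta^{-k-1}.$$

*Proof:* See Appendix G. ∎

Let $P$ be uniform on this set and let $m\to\infty$. The error at radius $c\gamma_k(\delta)$ then tends to zero, while the error at radius $C\gamma_k(\delta)$ tends to one.

**Remark 1.** The rate $\delta^{-k}/m$ is minimax optimal, even at radius zero. A $k$-dimensional torus contains $n\asymp\delta^{-k}$ points at mutual distance at least $\delta$, and every labelling of them has gap $\delta$. For $m\ge n$, every learning rule has expected error at least $cn/m$ for some labelling and some distribution on these points [24, Ch. 14].

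**Remark 2.** For $k>1$, inserting the true worst-case margin into (1) asks for $m\gg\delta^{-k(k+1)/2}$ samples, while $m\gg\delta^{-k}$ suffice. So in this regime the covering number governs the GE, as proposed in [1], but the relevant scale is the gap of the data rather than the margin of the network. The norm bound in Theorem 5 shows that the estimates $\|f\|^2/m$ and $\|f\|^{-2}$ cannot give Corollary 2 either.

## V. Discussion

### A. Beyond the Kernel Regime

The usual description of training with feature learning is by minimum norm networks [5]. Consider ReLU networks of depth $L$ that act directly on $x$, with unrestricted widths and unpenalized biases. A *weight decay solution* minimizes $\sum_l\|W_l\|_F^2$ subject to $y_if(x_i)\ge1$ for all $i$.

**Theorem 6.** The following statements hold.

1. On $k$-regular data with gap $\delta$, all training margins of a weight decay solution are at least $cN^{-1/2}\delta^{(k+3)/2}$.
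2. For $L=2$, integer $k\ge1$ and small $\delta$, there is a $k$-regular training set in $\mathbb R^{2k+1}$ with gap $\delta$ on which every weight decay solution has some training margin at most $C\delta^{(k+3)/2}\sqrt{\log(1/\delta)}$.
3. For every $L\ge2$, integer $k\ge1$ and small $\delta$, there is a $k$-regular training set with gap $\delta$, in dimension $O(\delta^{-k})$, on which every weight decay solution has all training margins at most $C\delta^{(k+2)/2}$.

In statements 2 and 3, $C_M$ depends only on $k$.

*Proof:* See Appendix H. ∎

With one hidden layer and fixed ambient dimension, the worst-case margin under weight decay is thus smaller than in the kernel regime by a factor $\delta$, up to logarithms. On curves it is about $\delta^2$ instead of $\delta$.

### B. Scope of the Results

The results of Section IV concern two separated classes and the limit in Theorem 1. We do not bound the width or the training time needed to approach that limit. The exponents are independent of the depth, but the constants are not claimed to be. For weight decay with $L\ge3$, Theorem 6 does not determine the exact exponent.

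## VI. Conclusion

We determined the worst-case test error and input margin of wide ReLU networks trained by gradient descent on separated low-dimensional data. The error attains the optimal covering-number rate without explicit regularization. The margin is nearly optimal on curves and can be polynomially suboptimal in every higher dimension, and weight decay does not repair it. This gives a worst-case reason to control the Jacobian explicitly, as suggested in [1], when the goal is robustness.

## Appendix

### A. Proof of Theorem 1

We use two published results.

(i) Fix finitely many inputs. At initialization, the inner products of the weight gradients of $h^L$ converge to $\Theta$. Averages of polynomially bounded functions of the coordinates of $h^l$ and of $g^l=\sqrt M\,\partial h^L/\partial[h^l]_+$ converge to Gaussian expectations, in which $h^l$ has variance one [25].

(ii) On linearly separable data, the gradient descent iterates $u_T$ for the logistic loss satisfy $u_T/\log T\to\hat u$, where $\hat u$ is the minimum norm vector with all scores at least one [4, Theorem 3]. This holds for step sizes below $2$ divided by the smoothness constant of the loss, which here is at most $L/4$.

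Fix a finite set $Q\subset\mathbb S$ that contains the training inputs, and a ball of fixed radius around the initial weights. With probability tending to one, every $W_l$ has spectral norm $O(\sqrt M)$. Uniformly in the ball, each $h^l(x)$ then moves by $O(1)$ in Euclidean norm. By (i), only $o(M)$ of its coordinates change sign.

The coordinates of $g^l$ have bounded empirical fourth moments at initialization. A downward induction on $l$ now shows that $g^l$ moves by $o(\sqrt M)$. Hence the weight gradient of the output moves by $o(1)$ at each $x\in Q$.

The logistic loss has a bounded derivative, so the first $T$ iterates stay in a ball of fixed radius. It follows that $f_{M,T}$ converges on $Q$ to the $T$-th iterate $u_T$ of gradient descent in the kernel space. The networks are uniformly Lipschitz on $\mathbb S$, and $u_T$ is continuous, so the convergence is uniform. Finally, apply (ii) in the span of the functions $\Theta(\cdot,x_i)$. ∎

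### B. Proof of Lemma 1

The functions $\kappa_0$ and $\kappa_1$ have non-negative Taylor coefficients with sum one. The linear coefficient of $\kappa_1$ is $1/2$, and its even coefficients are positive. So $\Theta$ is a power series in $(1+\tau)/2$ with non-negative summable coefficients, which dominate those of $2^{2-L}\Sigma_1$. This has three consequences:

- every $c_n$ is positive;
- $d\Theta/d\tau>0$ on $[-1,1)$;
- $\Theta$ is analytic on $|1+\tau|<2$, which contains the closed unit disc except for $\tau=1$.

Let $t=\sqrt{2-2\tau}=\|x-x'\|$ and $\phi_l=\arccos\Sigma_l$. Then $\phi_0=2\arcsin(t/\sqrt8)$, and
$$1-\kappa_1(\cos\phi)=\phi^2/2-\phi^3/(3\pi)+\cdots$$
is analytic in $\phi$. By induction, each $\phi_l$ is analytic in $t$ near zero, with $\phi_l=t/\sqrt2+O(t^2)$. The recursion for $\Theta$ gives a convergent expansion
$$\Theta=L-at+a_2t^2+a_3t^3+\cdots,\qquad a=\frac{L(L-1)}{2\sqrt2\,\pi}.$$
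Together with the three facts above, this proves the claims about $\theta$.

It also shows that $\Theta-L+at-a_2t^2$ is analytic on a disc of radius greater than one, slit along $[1,\infty)$, and is $O(|1-\tau|^{3/2})$ near $\tau=1$. Such a function has Taylor coefficients $O(n^{-5/2})$ [26, Theorem VI.3]. This bounds $\psi_n$. Since
$$-t=-\sqrt2+\sum_{n\ge1}d_n\tau^n,\qquad d_n\asymp n^{-3/2},\tag{10}$$
and all $c_n$ are positive, we get $c_n\asymp(n+1)^{-3/2}$.

The same argument applies to $\Sigma_1$. Its first odd term is a positive multiple of $t^3$, whose coefficients are $\asymp n^{-5/2}$ for $n\ge2$. The remaining singular part is $O(|1-\tau|^{5/2})$ and contributes $O(n^{-7/2})$. ∎

### C. Proof of Theorem 2

For a kernel $A$ define
$$A^\circ(x,x')=A(x,x')-A(x,x_0)-A(x_0,x')+A(x_0,x_0).$$
If $A$ is PSD, this operation subtracts the feature vector of $x_0$. If also $A(x_0,x_0)=1$, it follows that
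$$A^\circ\preceq2A+2,\qquad A\preceq2A^\circ+2.\tag{11}$$
Put $T_n=(\tau^n)^\circ$, whose feature map is $x^{\otimes n}-x_0^{\otimes n}$. By (10), $B=\sum_{n\ge1}d_nT_n$. Lemma 1 and (11) then give
$$c\,\Theta\preceq B+1\preceq C\,\Theta.\tag{12}$$

*The distance part.* Let $F=\sum_j\alpha_jB(\cdot,x_j)$ and $\rho_j=\|x_j-x_0\|$. Since $\alpha_j=(\rho_j+r)\beta_j$ and $\|z-x_0\|=r$, we have $F(z)=\sum_j\beta_jG(z,x_j)$. Lemma 2 and the Cauchy–Schwarz inequality yield
$$|F(z)|\le2r\|\beta\|_G.\tag{13}$$
Symmetrizing in $i$ and $j$, and using $B\succeq0$, we also have
$$2\sum_i\beta_iF(x_i)=\sum_{i,j}\beta_i\beta_j(\rho_i+\rho_j+2r)B(x_i,x_j)\ge\|\beta\|_G^2.\tag{14}$$

*The remainder.* Let $A_n=\sum_j\alpha_jx_j^{\otimes n}$, so that $\|f\|^2=\sum_nc_n\|A_n\|^2$. By Lemma 1, $f-f(x_0)=aF+e$, where
$$e(x)=-aA_0\|x-x_0\|+\sum_{n\ge1}\psi_n\langle A_n,\,x^{\otimes n}-x_0^{\otimes n}\rangle.$$
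We claim that, for any finitely many points $z_j\in\mathbb S$ and coefficients $\nu_j$,
$$\Big|\sum_j\nu_je(z_j)\Big|\le C\|f\|\,\|\nu\|_G.\tag{15}$$
For the first term of $e$, this follows from $|A_0|\le C\|f\|$ and $G\succeq\rho\rho'$.

For the series, we use the Cauchy–Schwarz inequality and $\psi_n^2/c_n\le Cn^{-7/2}$. It is then enough to prove that $\sum_nn^{-7/2}T_n\preceq CG$. The telescoping sum
$$x^{\otimes n}-x_0^{\otimes n}=\sum_{i=0}^{n-1}x_0^{\otimes(n-1-i)}\otimes(x-x_0)\otimes x^{\otimes i}$$
gives $T_n\preceq nT_1\sum_{i<n}\tau^i$. Using (12), $T_1\preceq CB$ and (5), we obtain
$$\sum_{n\ge1}n^{-7/2}T_n\preceq CT_1\sum_{i\ge0}(i+1)^{-3/2}\tau^i\preceq CT_1(B+1)\preceq C(B^2+T_1)\preceq CG.$$
This proves (15).

Applying (15) to the single point $z$ gives $|e(z)|\le Cr\|f\|$, and with (13) this proves (6). Applying (15) to $\nu=\beta$ and using (14) proves (7). ∎

### D. Proof of Lemma 3

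Define the PSD kernel $\Phi(x,x')=\int_1^2e^{-u\|x-x'\|^2/s^2}\,du$. The representation
$$\|x-x'\|=\frac s{2\sqrt\pi}\int_0^\infty\big(1-e^{-u\|x-x'\|^2/s^2}\big)u^{-3/2}\,du$$
gives $B\succeq s\Phi^\circ/11$. By (11),
$$B+s\succeq s\Phi/22.\tag{16}$$

Let $b_j\ge0$ and $b(\mathcal K)=\sum_{x_j\in\mathcal K}b_j$. Let $\lambda_{ij}\in[0,1]$ be at least $1/3$ whenever $x_i$ and $x_j$ share a cell. Then
$$\sum_{i,j}y_iy_jb_ib_j\lambda_{ij}\Phi(x_i,x_j)\ge\Big(\frac{e^{-2}}3-\frac1{100}\Big)\sum_{\mathcal K}b(\mathcal K)^2\ge\frac1{30}\sum_{\mathcal K}b(\mathcal K)^2.\tag{17}$$
Indeed, $\Phi\ge e^{-2}$ within a cell, and the other pairs from the same class contribute non-negative terms. Pairs from opposite classes are bounded using (2) and $2b(\mathcal K)b(\mathcal K')\le b(\mathcal K)^2+b(\mathcal K')^2$.

By (12) and (16), $\Theta\succeq cs\Phi$. So (8) follows from (17) with $\lambda_{ij}=1$.

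For (9) we bound the two factors of $B^2$ in (5) separately. First, $(\rho+\rho'+2s)B=G+2sB\succeq\rho\rho'$. The kernel $(\rho+\rho'+2s)^{-1}=\int_0^\infty e^{-u(\rho+s)}e^{-u(\rho'+s)}\,du$ is PSD, so
$$B\succeq\frac{\rho\rho'}{\rho+\rho'+2s}.$$
Second, put $\chi=\rho/(\rho+s)$ and $\chi'=\rho'/(\rho'+s)$. Then
$$(1-\chi\chi')B=\frac{s(G+sB)}{(\rho+s)(\rho'+s)}\succeq s\chi\chi'.$$
With (16), this gives $B\succeq\chi\chi'(B+s)\succeq s\chi\chi'\Phi/22$.

Multiplying the two bounds, we get $G\succeq s\,\omega\omega'\lambda\Phi/44$, where
$$\omega=\frac{\rho^2}{(\rho+s)^{3/2}},\qquad\lambda=\frac{\sqrt{(\rho+s)(\rho'+s)}}{\rho+\rho'+2s}\le\frac12,$$
and $\omega'$ is defined from $\rho'$ in the same way.

Within a cell, $\rho+s$ and $\rho'+s$ differ by a factor of at most two, so $\lambda\ge1/3$. On the class opposite to $x_0$, condition (2) forces $\rho\ge2s$, so $\omega\ge\sqrt\rho/2$. Now (17) with $b_j=|\nu_j|\,\omega(x_j)$ proves (9). ∎

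### E. Proof of Theorem 3

Take $x_0=x_i$ and assume by symmetry that $y_i=1$. Write $V=f(x_0)\ge1$ and $\Pi=\Pi(x_0)$. Let $K_-\ge1$ be the number of negative cells.

By (3), (8) and the Cauchy–Schwarz inequality,
$$\|f\|^2=\sum_j\alpha_j+2\sum_{y_j=-1}|\alpha_j|\le C\|f\|\big(1+\sqrt{K_-/s}\big).$$
All distances on $\mathbb S$ are at most two, so
$$\|f\|^2\le CK_-/s\le C\Pi.\tag{18}$$

Let $z\ne x_0$ and define $\beta$ as in Theorem 2. By (3), a positive sample contributes $|\beta_j|(1-V)\le0$ to the sum in (7), and a negative sample contributes $|\beta_j|(1+V)$. By the Cauchy–Schwarz inequality and (9),
$$\sum_{y_j=-1}|\beta_j|\le\sqrt\Pi\,\Big(s\sum_{\mathcal K\text{ negative}}\operatorname{dist}(x_0,\mathcal K)\,\beta(\mathcal K)^2\Big)^{1/2}\le C\sqrt\Pi\,\|\beta\|_G.$$
Inserting this and (18) into (7) gives $\|\beta\|_G\le CV\sqrt\Pi$. Then (6) gives $|f(z)-V|\le CV\sqrt\Pi\,\|z-x_0\|$. In particular, $f(z)\ge V/2$ whenever $\|z-x_0\|\le c\,\Pi^{-1/2}$. ∎

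### F. Proof of Theorem 4

Draw $m+1$ samples. Let $f$ be the classifier trained on all of them, with coefficients $\alpha$ as in (3). Let $f^{(i)}$ be the classifier trained without sample $i$. Call $i$ *bad* if $\gamma_{f^{(i)}}(x_i)\le r$. By exchangeability, the expected error with $m$ samples equals the expected number of bad indices divided by $m+1$. We show that there are always at most $CK$ bad indices.

By monotonicity we may assume $r>0$. Let $\mathcal B_i=\{z\in\mathbb S:\|z-x_i\|\le3r\}$. By Theorem 3, we can choose the constant in the bound on $r$ so that $3r\le s$ and $y_if\ge1/2$ on $\mathcal B_i$. If $y_if^{(i)}>0$ on $\mathcal B_i$, then $i$ is not bad.

*Case 1: $\alpha_i=0$.* Then $f^{(i)}=f$ by (3), so $i$ is not bad.

*Case 2: $i$ is the only index in its cell with a non-zero coefficient.* There are at most $K$ such indices.

*Case 3: $\alpha_i\ne0$, and $\alpha_j\ne0$ for another index $j$ in the same cell.* Put $g=f^{(i)}-f$. Every $l\ne i$ with $\alpha_l\ne0$ satisfies $y_lg(x_l)\ge0$.

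The function $f$ is feasible for the problem that defines $f^{(i)}$, so $\langle f^{(i)},g\rangle\le0$. Using this, $y_j=y_i$ and (4), we obtain
$$\|g\|^2\le-\langle f,g\rangle=-\sum_l|\alpha_l|\,y_lg(x_l)\le|\alpha_i|\,y_i\big(g(x_j)-g(x_i)\big)\le C|\alpha_i|\sqrt s\,\|g\|.$$
Thus $\|g\|\le C|\alpha_i|\sqrt s$. For $z\in\mathcal B_i$, a second use of (4) gives
$$y_ig(z)\ge y_i\big(g(z)-g(x_j)\big)\ge-Cs|\alpha_i|.$$
So $i$ can be bad only if $s|\alpha_i|\ge c$. By (18), the number of such indices is at most
$$Cs\sum_l|\alpha_l|=Cs\|f\|^2\le CK.\qquad∎$$

### G. Proof of Theorem 5

Let $q\asymp1/\delta$ be even. For $p\in\mathbb Z_q^k$ define the unit vector
$$v_p=k^{-1/2}\big(\cos(2\pi p_l/q),\ \sin(2\pi p_l/q)\big)_{l\le k}\in\mathbb R^{2k}.$$
Let $y_p=(-1)^{p_1+\dots+p_k}$. For $0<\varepsilon\le1/q$ put
$$x_p=(\sqrt{1-\varepsilon^2}\,v_p,\ \varepsilon y_p),\qquad\bar x_p=(\sqrt{1-\varepsilon^2}\,v_p,\ -\varepsilon y_p).\tag{19}$$
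The set $\mathcal X=\{x_p\}$ is bi-Lipschitz to a grid in the flat torus. It is therefore $k$-regular, and it has gap $\delta$ if $q\delta$ is a small enough constant. We show that $\bar x_p$ is misclassified.

Translations of $\mathbb Z_q^k$ act transitively on $\mathcal X$ by orthogonal maps, and each either preserves or reverses all labels. So $g=\sum_py_p\Theta(\cdot,x_p)$ has the same score $\mu=\|g\|^2/q^k>0$ at every sample. By (3), $f=g/\mu$, and it suffices to consider $p=0$.

Write $D_p=\sqrt{1-\varepsilon^2}\,\|v_p-v_0\|$, and define
$$E=\sum_py_p\,\theta(D_p),\qquad R_p=\theta(D_p)-\theta\Big(\sqrt{D_p^2+4\varepsilon^2}\Big).$$
By Lemma 1, $R_p\asymp\varepsilon^2/(D_p+\varepsilon)$. Computing the distances in (19) gives
$$g(x_0)=E+\sum_{y_p=-1}R_p,\qquad g(\bar x_0)=E-\sum_{y_p=1}R_p.\tag{20}$$

We first show that $|E|\le C/q$. As a function of $\xi=p/q$ on the torus, $\theta(D_p)$ is Lipschitz and is smooth away from zero, with derivatives of order $n\ge1$ bounded by $C_n|\xi|^{1-n}$. Let $\Delta$ be the forward difference in $p_1$, and let $|p|$ be the distance to zero in $\mathbb Z_q^k$. Then
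$$|\Delta^{k+2}\theta(D_p)|\le Cq^{-1}(1+|p|)^{-k-1}.$$
Summation by parts gives $\sum_py_p\Delta^{k+2}\theta(D_p)=(-2)^{k+2}E$, and the claim follows.

Put $S_q=q\log q$ if $k=1$, and $S_q=q^k$ if $k\ge2$. Since $D_p\asymp|p|/q$, the sum of $R_p$ over the points $p\ne0$ of either class is $\asymp\varepsilon^2S_q$.

Choose $\varepsilon^2=C_0/(qS_q)$ with a large constant $C_0$. Then $\varepsilon\le1/q$ for large $q$, and (20) gives $g(\bar x_0)<0$. Every margin is therefore at most $2\varepsilon\asymp\gamma_k(\delta)$. Also $\mu=g(x_0)\le C/q$, so $\|f\|^2=q^k/\mu\ge cq^{k+1}$. ∎

### H. Proof of Theorem 6

Rescaling the layers shows that a weight decay solution minimizes the *cost* $\prod_l\|W_l\|_F$. The cost bounds the Lipschitz constant, so its inverse bounds the training margins from below, as in [1]. For a network $\sum_ja_j[\langle w_j,x\rangle+b_j]_++b$, the smallest cost over rescalings of the units is $\sum_j|a_j|\,\|w_j\|$.

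*Statement 1.* Use the partition from Corollary 2. The coefficient of $\tau^n$ in $\Phi$ is at most one. For $n\ge2$ it equals
$$\frac{s^2}2\int_{2/s^2}^{4/s^2}e^{-u}\frac{u^n}{n!}\,du\le16s^{-3}\,\frac{\Gamma(n-3/2)}{n!}\le Cs^{-3}n^{-5/2}.$$
By Lemma 1, $\Sigma_1\succeq cs^3\Phi$.

Let $g=\sum_j\alpha_j\Sigma_1(\cdot,x_j)$ be the maximum margin solution for the kernel $\Sigma_1$. By (17) and the Cauchy–Schwarz inequality,
$$\|\alpha\|_{\Sigma_1}^2=\sum_j|\alpha_j|\le C\sqrt{K/s^3}\,\|\alpha\|_{\Sigma_1},$$
so $\|\alpha\|_{\Sigma_1}\le C\delta^{-(k+3)/2}$.

For a standard Gaussian vector $w$ we have $g(x)=\mathbb E\,A(w)[\langle w,\tilde x\rangle]_+$, where $A(w)=2\sum_j\alpha_j[\langle w,\tilde x_j\rangle]_+$ and $\mathbb EA^2=2\|\alpha\|_{\Sigma_1}^2$. By the law of large numbers, a finite average approximates $2g$ on the training set. This gives a feasible network with one hidden layer and cost at most $C\sqrt N\,\delta^{-(k+3)/2}$. Further layers with a single unit, weight one and suitable biases change neither the cost nor the training outputs.

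*Statement 2.* Let $q\asymp1/\delta$ be divisible by three. Split the grid $\{v_p\}$ into triples of consecutive points in the direction $p_1$. For $\|w\|\le1$, let $u_j(w,b)$ be the second difference of $[\langle w,v\rangle+b]_+$ on the $j$-th triple.

On each of the $q^{k-1}$ circles in this direction, $\langle w,v\rangle+b$ changes sign at most twice. A triple with a sign change has $|u_j|\le C/q$, and any other triple has $|u_j|\le C/q^2$. Hence $\sum_ju_j^2\le Cq^{k-3}$.

It suffices to consider $|b|\le1$. Apply Hoeffding's inequality with random signs, and take a union bound over a net of mesh $q^{-k-1}$ in $(w,b)$. This gives signs $\xi_j$ with
$$\sup_{w,b}\Big|\sum_j\xi_ju_j(w,b)\Big|\le Cq^{(k-3)/2}\sqrt{\log q}.$$

Label the $j$-th triple by $\xi_j(1,-1,1)$. If a network $g$ with one hidden layer has $y_pg(v_p)\ge1$ for all $p$, then its signed second differences sum to at least $4q^k/3$. Its cost is therefore at least $\Lambda=cq^{(k+3)/2}/\sqrt{\log q}$.

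Use these labels in (19), with $\varepsilon=3/\Lambda$. The network $[(x)_N+\varepsilon]_+/\varepsilon-1$, which reads only the last coordinate, is feasible. So a weight decay solution $f$ has cost at most $1/\varepsilon$.

Suppose that $y_pf(\bar x_p)\ge0$ for all $p$. Then
$$g(v)=f(\sqrt{1-\varepsilon^2}\,v,\ \varepsilon)+f(\sqrt{1-\varepsilon^2}\,v,\ -\varepsilon)$$
satisfies $y_pg(v_p)\ge1$ and has cost at most $2/\varepsilon<\Lambda$. This is a contradiction, so some margin is at most $2\varepsilon$.

*Statement 3.* Let $q\asymp1/\delta$, $\varepsilon=1/q$ and $n=q^k$. Add $n$ new orthonormal directions $e_p$. Give the label $\pm1$ to the point
$$x_p^\pm=\sqrt{1-\varepsilon^2}\,v_p\pm\varepsilon e_p.$$
This set is $k$-regular, and the distance between its classes is $\asymp1/q$.

The first-layer activations at $x_p^+$ and $x_p^-$ differ by $2\varepsilon H_pW_1e_p$, where $H_p$ is diagonal with entries in $[0,1]$. Every feasible network therefore satisfies
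$$1\le\varepsilon\,\|W_2H_pW_1e_p\|\prod_{l\ge3}\|W_l\|_F\le\varepsilon\,\|W_1e_p\|\prod_{l\ge2}\|W_l\|_F .$$
Squaring and summing over $p$ shows that the cost is at least $\sqrt n/\varepsilon$. This cost is attained by a chain of single units that computes $\sum_p\langle e_p,x\rangle/\varepsilon$ on the data. So a weight decay solution gives equality throughout.

Equality forces the columns $W_1e_p$ to have equal norms and to be parallel to every row of $W_2$. It also forces all other columns of $W_1$ to vanish. Thus $f$ depends only on $\langle u,x\rangle$ for a unit vector $u=n^{-1/2}\sum_p\pm e_p$. A displacement of length $2\varepsilon/\sqrt n$ along $u$ or $-u$ changes the output at $x_p^\pm$ into the output at $x_p^\mp$. Every margin is therefore at most $2q^{-(k+2)/2}$. ∎
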